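# A Short Proof of the Subsampling Error Bound for Stochastic Gradient Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Gradient Langevin Diffusion (SGLDiff) is a continuous-time model of Langevin sampling with mini-batches. Jin, Liu and Latz proved that it is exponentially ergodic, and that its stationary law lies within Wasserstein distance $\mathcal O(\sqrt d\,\eta^{c_\Phi})$ of the target. Here $d$ is the dimension, $\eta$ is the learning rate, and $c_\Phi<1/36$ depends on the potentials. We give a shorter, self-contained proof under the same assumptions. It consists of one covariance computation, one reflection coupling, and the error estimate in Banach's fixed point theorem. It needs no partition of time and no moment bound for the stationary law of SGLDiff, and it improves the exponent to $1/2$.

## 1 INTRODUCTION AND MAIN RESULTS

Posterior distributions in Bayesian learning are often sampled by simulating a Langevin diffusion. For large data sets the drift is expensive to evaluate, and the Stochastic Gradient Langevin Dynamics (SGLD) of Welling and Teh (2011) estimates it from a random batch. The output is then biased both by the time stepping and by the batches. To study the second effect alone, Jin, Liu and Latz (2024) introduced SGLDiff, in which the diffusion is solved exactly and the batch changes at random times. Their main theorem bounds the distance between its stationary law and the posterior.

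In this work, we prove that theorem more simply and in a stronger form. The proof rests on the independence of the exact Langevin diffusion from the batch process, which we use twice. First, it lets us compute the mean square of the accumulated gradient error directly. Second, it lets us treat the posterior, paired with an independent uniform batch, as an approximate fixed point of SGLDiff. Since SGLDiff is a contraction, its true fixed point must be nearby.

## 2 PROBLEM SETTING

Let $X:=\mathbb R^d$ with the Euclidean norm, and let $I:=\{1,\dots,N\}$. Given potentials $\Phi_i:X\to\mathbb R$ with mean $\bar\Phi:=\frac1N\sum_i\Phi_i$, the target is the probability measure $\mu(\mathrm dx)\propto e^{-\bar\Phi(x)}\mathrm dx$. Under the assumptions below, it is classical that $\mu$ is stationary for the Langevin diffusion
$$\mathrm d\zeta_t=-\nabla\bar\Phi(\zeta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{2.1}$$

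Let $\boldsymbol i$ be the continuous-time Markov chain on $I$ whose off-diagonal rates all equal $1$. For $\eta>0$, put $j_t:=\boldsymbol i(t/\eta)$. SGLDiff is the solution of
$$\mathrm d\theta_t=-\nabla\Phi_{j_t}(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t. \tag{2.2}$$
The Brownian motion $W$ is independent of $(\theta_0,\zeta_0,j)$, and $\theta_0$ may depend on $j$ only through $j_0$. The pair $(\theta_t,j_t)$ is then a Markov process. We write $P_t$ for its semigroup and $\nu_t^\eta$ for the law of $\theta_t$.

### 2.1 Contributions and outline

From a **learning perspective**, we show that the stationary subsampling error is at most of order $\sigma\sqrt{\eta/N}$, where $\sigma^2=\mathcal O(d)$ is the variance of the stochastic gradient under the target.

From a **probabilistic perspective**, we reduce this bound to two short lemmas, applied at the single time $t=1/(2L)$. Existence and uniqueness of the stationary law come from the same argument.

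Subsection 2.2 states the results and Subsection 2.3 compares them with earlier work. Sections 3 and 4 give the lemmas and explain how they combine. The complete proofs are in Appendices A and B. Appendix C, which those proofs do not use, concerns two details of the original statements.

### 2.2 Main results

Our hypotheses are those of Jin et al. (2024).

**Assumption 2.1 (Smoothness).** Each $\Phi_i$ is continuously differentiable and has an $L$-Lipschitz gradient.

**Assumption 2.2 (Convexity at large distances).** For some $K,R>0$ and every $i\in I$,
$$\langle\nabla\Phi_i(x)-\nabla\Phi_i(y),x-y\rangle\ge K\|x-y\|^2\qquad\text{whenever }\|x-y\|\ge R.$$

Together they force $K\le L$. We use the constants
$$G:=\max_i\|\nabla\Phi_i(0)\|,\qquad \alpha:=e^{(L+K)R^2/8},\qquad \gamma:=K/\alpha,$$
$$C_\Phi:=2(L+K)R^2+G^2/K,\qquad m:=\sqrt{(C_\Phi+2d)/K}.$$
The gradient errors and their variance under the target are
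$$g_i:=\nabla\Phi_i-\nabla\bar\Phi,\qquad \sigma^2:=\frac1N\sum_i\int\|g_i\|^2\,\mathrm d\mu .$$

The three theorems are numbered like their counterparts in Jin et al. The first compares the two processes at a fixed time.

**Theorem 2.1.** *Under Assumption 2.1, for deterministic $\theta_0=\zeta_0$ and any law of $j_0$,*
$$\mathbb E\|\theta_t-\zeta_t\|\le 2(L+G)\big(d+\|\theta_0\|^2+\|\nabla\bar\Phi(0)\|^2\big)^{1/2}e^{2(1+L)t}\min\Big\{1,\sqrt{\eta/N}\Big\}.$$

Let $\mathcal W$ be the $1$-Wasserstein distance on $X$. Let $\mathcal P$ be the set of laws on $X\times I$ with finite first moment and uniform $I$-marginal. For $M\in\mathcal P$, write $M_i$ for the conditional law of the position given the index $i$.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, $(P_t)$ has exactly one invariant probability measure $M^\eta$, and $M^\eta\in\mathcal P$. Let $\mu^\eta$ be its $X$-marginal. If $(\theta_0,j_0)\sim M\in\mathcal P$, then*
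$$\mathcal W(\nu_t^\eta,\mu^\eta)\le\alpha e^{-\gamma t}\,\frac1N\sum_i\mathcal W(M_i,M_i^\eta).$$
*For deterministic $\theta_0$, the average on the right equals $\mathcal W(\nu_0^\eta,\mu^\eta)$.*

The third theorem is the main result.

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, for every $\eta>0$,*
$$\mathcal W(\mu^\eta,\mu)\le\frac{5\alpha^2\sigma}{K}\,\min\Big\{1,\sqrt{L\eta/N}\Big\}, \tag{2.3}$$
*where $\sigma\le G+Lm=\mathcal O(\sqrt d)$.*

As in the original work, $\mathcal O(\sqrt d)$ refers to fixed $K,L,R,G$.

### 2.3 Comparison with the original proof and related work

Since $K\le L$, the constants of Jin et al. (2024) are
$$c=Ke^{-LR^2/2},\qquad C=2e^{LR^2/2},\qquad c_\Phi=\frac{c}{32(L+1)+4c}<\frac1{36},$$
$$C_{\Phi,\theta_0,d}=8(1+L+G)\big(1+d+\|\theta_0\|^2+2\|\nabla\bar\Phi(0)\|^2\big)^{1/2}.$$
Their main theorem states that
$$\mathcal W(\mu^\eta,\mu)\le\big(C_{\Phi,0,d}+C\,C_d^{(1)}\big)\,\eta^{c_\Phi}\qquad\text{with }C_d^{(1)}=\mathcal O(\sqrt d). \tag{2.4}$$
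We have $2\alpha^2\le C$ and $\min\{1,\sqrt x\}\le x^{c_\Phi}$ for $x>0$. Hence (2.3) implies (2.4) for every $\eta>0$, with $C_d^{(1)}=5\sigma L^{c_\Phi}/(2K)$.

Likewise, Theorem 2.1 implies their finite-time bound $C_{\Phi,\theta_0,d}\,e^{8(1+L)t}\eta^{1/4}$, and Theorem 2.2 has $\gamma\ge c$ and $\alpha\le C$. Appendix C treats their explicit choice of $C_d^{(1)}$ and random initial values.

The original proof of (2.4) cuts $[0,t]$ into about $\eta^{-1/2}$ blocks and freezes $\zeta$ on each. This takes three lemmas: moment growth of $\zeta$, time regularity of $\zeta$, and a variance bound for frozen integrands. The proof then quotes the existence of $M^\eta$, proves ergodicity by reflection coupling, and bounds a moment of $\mu^\eta$ uniformly in $\eta$. Finally, it balances three error terms at a time of order $\log(1/\eta)$.

We keep the coupling and the variance computation, and we apply the latter to the moving path $\zeta$. The other steps disappear, apart from a moment bound for the explicit density $\mu$. The blocks and the long time horizon were also the two places where the exponent was lost.

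The individual tools are known:

- Estimating the fluctuation along the averaged trajectory goes back to Khasminskii (1966) for random ordinary differential equations. See also Freidlin and Wentzell (2012, Chapter 7).
- Reflection coupling is due to Lindvall and Rogers (1986). Our concave distance is a simplified form of Eberle's (2016), and the use of this coupling for SGLDiff with a shared index is taken from Jin et al.
- The fixed point estimate is the "triangle inequality trick" of Durmus and Eberle (2024, Lemma 1), who give earlier sources.

Our contribution is to combine them on the space $\mathcal P$.

General averaging theory offers other routes, at a higher cost. Sun and Xie (2023) obtain finite-time strong order $1/2$ for state-dependent switching through a Poisson equation, under different hypotheses and without tracking the dimension. Schuh and Souttar (2024, Theorem 2.1) pass from finite to infinite time by contracting the averaged process, which requires uniform control of the slow–fast process. Their Remark 2.4 explains why the two roles cannot usually be exchanged. They can be exchanged here because the index evolves autonomously.

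For discrete-time SGLD, Majka, Mijatović and Szpruch (2020) obtain order $1/2$ under similar non-convex assumptions, so (2.3) closes the gap in exponents noted by Jin et al. First-order bounds for SGLD are known under further hypotheses (Li and Wang, 2025; Paulin and Whalley, 2026).

## 3 APPROXIMATING THE LANGEVIN DIFFUSION

All dependence on $\eta$ enters through one lemma, proved in Appendix A.

**Lemma 3.1.** *Let Assumption 2.1 hold, and let $\theta_0=\zeta_0$ be square integrable and independent of $j$. Put $\sigma_t^2:=\sup_{r,s\le t}\mathbb E\|g_{j_r}(\zeta_s)\|^2$. Then*
$$\mathbb E\|\theta_t-\zeta_t\|\le\sigma_t\,e^{Lt}\min\Big\{t,\sqrt{2t\eta/N}\Big\}.$$

### Proof sketch of Theorem 2.1

By Grönwall's inequality, it suffices to control $\int_0^tg_{j_s}(\zeta_s)\,\mathrm ds$. Conditioning on the whole path $\zeta$ does not change the law of $j$. The integrand therefore decorrelates at rate $N/\eta$, however irregular $\zeta$ is. This gives Lemma 3.1, and the theorem follows by bounding $\sigma_t$. The main result uses only the lemma.

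## 4 APPROXIMATING THE TARGET DISTRIBUTION

Define
$$F(r):=\int_0^r\exp\Big(-\frac{L+K}{8}\min\{s,R\}^2\Big)\,\mathrm ds .$$
This function is concave, with $F(0)=0$ and $1/\alpha\le F'\le1$. Hence $r/\alpha\le F(r)\le r$, and $F(\|x-y\|)$ is a metric equivalent to the Euclidean one. For $M,M'\in\mathcal P$, set
$$\mathcal D(M,M'):=\inf\big\{\mathbb E F(\|\xi-\xi'\|):\ (\xi,k)\sim M,\ (\xi',k)\sim M'\big\}.$$
The two pairs share the index $k$.

Conditioning on $k$ shows that $\mathcal D(M,M')$ is the average over $i$ of the $1$-Wasserstein distances between $M_i$ and $M_i'$ in the metric $F(\|x-y\|)$. The $1$-Wasserstein space over a complete separable metric space is complete (Villani, 2009, Theorem 6.18), so $(\mathcal P,\mathcal D)$ is a complete metric space. If $\nu,\nu'$ are the $X$-marginals of $M,M'$, then
$$\frac1\alpha\,\mathcal W(\nu,\nu')\le\mathcal D(M,M')\le\frac1N\sum_i\mathcal W(M_i,M_i'). \tag{4.1}$$

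The next two lemmas hold under Assumptions 2.1 and 2.2 and are proved in Appendix B.

**Lemma 4.1.** *For every $t\ge0$, $P_t$ maps $\mathcal P$ into itself and*
$$\mathcal D(MP_t,M'P_t)\le e^{-\gamma t}\,\mathcal D(M,M').$$

**Lemma 4.2.** *We have $\int\|x\|^2\mu(\mathrm dx)\le m^2$ and $\sigma\le G+Lm$.*

### Proof sketch of Theorem 2.2

Run two copies of SGLDiff with the same index and mirrored noise. The function $F$ is chosen so that its Itô correction cancels the possible loss of convexity at distances below $R$. This gives Lemma 4.1, and Banach's fixed point theorem gives $M^\eta$.

### Proof sketch of Theorem 2.3

Let $M:=\mu\otimes\mathrm{Unif}(I)$, and start both $(\zeta,j)$ and $(\theta,j)$ from $M$. The first pair keeps the law $M$, while the second has law $MP_t$. By Lemma 3.1, $P_t$ therefore moves $M$ by $\mathcal O(\sigma\sqrt{\eta/N})$ for fixed $t$. By Lemma 4.1, the distance from $M$ to $M^\eta$ is at most $(1-e^{-\gamma t})^{-1}$ times this displacement.

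## 5 CONCLUSIONS AND OPEN PROBLEMS

The stationary bias of SGLDiff is controlled by how far the dynamics moves the target in one fixed time interval, and a covariance computation bounds that displacement. Two questions remain.

**First order.** In view of the results for SGLD, one may expect an error of order $\eta$ for fixed potentials. It would be useful to have an equally short proof of this under Assumptions 2.1 and 2.2 alone.

**Momentum and epochs.** Jin et al. ask about underdamped dynamics and about sampling without replacement. In both cases the exact dynamics is still independent of the batches. One would need a contracting metric on phase space in the first case, and a new covariance estimate in the second.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Put $A_t:=\int_0^tg_{j_s}(\zeta_s)\,\mathrm ds$. Subtracting (2.1) from (2.2) gives
$$\theta_t-\zeta_t=-A_t-\int_0^t\big(\nabla\Phi_{j_s}(\theta_s)-\nabla\Phi_{j_s}(\zeta_s)\big)\,\mathrm ds .$$
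By Assumption 2.1 and Grönwall's inequality,
$$\mathbb E\|\theta_t-\zeta_t\|\le e^{Lt}\sup_{u\le t}\mathbb E\|A_u\|.$$

The generator of $j$ sends $(h_i)_{i\in I}$ to $\big(\eta^{-1}\sum_k(h_k-h_i)\big)_{i\in I}$. On functions with zero sum, it is multiplication by $-N/\eta$. Since $\sum_ig_i=0$ and the path $\zeta$ is independent of $j$, for $r\le s$ we have
$$\mathbb E\big[g_{j_s}(\zeta_s)\,\big|\,\zeta,\ j_r\big]=e^{-N(s-r)/\eta}\,g_{j_r}(\zeta_s).$$
For $u\le t$, this identity and the Cauchy–Schwarz inequality give
$$\mathbb E\|A_u\|^2=2\int_0^u\!\!\int_r^ue^{-N(s-r)/\eta}\,\mathbb E\big\langle g_{j_r}(\zeta_r),g_{j_r}(\zeta_s)\big\rangle\,\mathrm ds\,\mathrm dr\le\sigma_t^2\min\Big\{t^2,\frac{2t\eta}N\Big\}.$$
Taking square roots proves the lemma. $\square$

### A.2 Proof of Theorem 2.1

Let $b:=(d+\|\theta_0\|^2+\|\nabla\bar\Phi(0)\|^2)^{1/2}\ge1$ and $z(s):=(\mathbb E\|\zeta_s\|^2)^{1/2}$. By (2.1) and the inequalities of Minkowski and Cauchy–Schwarz,
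$$z(s)\le\|\theta_0\|+s\|\nabla\bar\Phi(0)\|+\sqrt{2sd}+L\int_0^sz(u)\,\mathrm du\le b(1+s)+L\int_0^sz(u)\,\mathrm du .$$
Hence $z(s)\le be^{(1+L)s}$. Since $\|g_i(x)\|\le2(G+L\|x\|)$, it follows that $\sigma_t\le2(L+G)\,b\,e^{(1+L)t}$. Now apply Lemma 3.1 and use $\max\{t,\sqrt{2t}\}\le e^t$. $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

The drifts grow at most linearly and the uniform law is stationary for $j$, so $P_t$ preserves $\mathcal P$.

Take any random triple $(\theta_0,\theta_0',j_0)$, run the index process from $j_0$, and let $W$ be independent of all of these. Condition on $\theta_0$, $\theta_0'$ and the whole path $j$. Let $\theta$ solve (2.2), and let
$$\mathrm d\theta_t'=-\nabla\Phi_{j_t}(\theta_t')\,\mathrm dt+\sqrt2\,(\mathrm{Id}-2u_tu_t^{\mathsf T})\,\mathrm dW_t,\qquad r_t:=\|\theta_t-\theta_t'\|,\quad u_t:=\frac{\theta_t-\theta_t'}{r_t},$$
until the first time $T$ at which $r_t=0$. This is well defined, because the coefficients grow at most linearly and are locally Lipschitz off the diagonal. From time $T$ on, set $\theta'=\theta$. The matrix $\mathrm{Id}-2u_tu_t^{\mathsf T}$ is orthogonal. By Lévy's characterisation, $\theta'$ therefore solves (2.2) with the same index path and another Brownian motion.

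Before $T$, the noise in $\theta-\theta'$ is $2\sqrt2\,u_t\,\mathrm dB_t$, where $\mathrm dB_t:=\langle u_t,\mathrm dW_t\rangle$ defines a scalar Brownian motion. This noise is radial, so Itô's formula for the norm has no second-order term:
$$\mathrm dr_t=\beta_t\,\mathrm dt+2\sqrt2\,\mathrm dB_t,\qquad \beta_t:=-\big\langle u_t,\nabla\Phi_{j_t}(\theta_t)-\nabla\Phi_{j_t}(\theta_t')\big\rangle .$$
The two assumptions and the definition of $F$ give
$$\beta_t\le(L+K)\,r_t\mathbf 1_{\{r_t<R\}}-Kr_t,\qquad 4F''(r)=-(L+K)\,r\,\mathbf 1_{\{r<R\}}F'(r)\quad(r\ne R).$$

Itô's formula holds for functions of one variable with a Lipschitz derivative, by the Itô–Tanaka and occupation times formulas (Revuz and Yor, 1999, Section VI.1). The drift of $F(r_t)$ is thus
$$\beta_tF'(r_t)+4F''(r_t)\le-Kr_tF'(r_t)\le-\gamma r_t\le-\gamma F(r_t).$$
Since $F'$ is bounded, $e^{\gamma t}F(r_t)$ is a supermartingale when stopped at the first time that $r_t\le1/n$. It vanishes from $T$ on. Letting $n\to\infty$, Fatou's lemma yields
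$$\mathbb E\big[F(r_t)\,\big|\,\theta_0,\theta_0',j\big]\le e^{-\gamma t}F(r_0). \tag{B.1}$$

If $(\theta_0,j_0)\sim M$ and $(\theta_0',j_0)\sim M'$, then $(\theta_t,j_t)\sim MP_t$ and $(\theta_t',j_t)\sim M'P_t$. Take expectations in (B.1), and then the infimum over such initial triples. $\square$

### B.2 Proof of Theorem 2.2

By Lemma 4.1 and Banach's theorem, $P_1$ has a unique fixed point $M^\eta\in\mathcal P$. Each $M^\eta P_t$ is also fixed by $P_1$, so $M^\eta P_t=M^\eta$.

Any invariant probability measure $M'$ has uniform $I$-marginal. We can therefore start the coupling from $M^\eta$ and $M'$ with a shared index. By (B.1), $r_t\to0$ in probability, and so $M'=M^\eta$.

The stated inequality follows from Lemma 4.1 and (4.1). For deterministic $\theta_0$,
$$\frac1N\sum_i\mathcal W(\delta_{\theta_0},M_i^\eta)=\int\|x-\theta_0\|\,\mu^\eta(\mathrm dx)=\mathcal W(\delta_{\theta_0},\mu^\eta).\qquad\square$$

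### B.3 Proof of Lemma 4.2

The two assumptions with $y=0$, followed by Young's inequality, give
$$2\langle x,\nabla\Phi_i(x)\rangle\ge2K\|x\|^2-2(L+K)R^2-2G\|x\|\ge K\|x\|^2-C_\Phi. \tag{B.2}$$
Averaging over $i$ gives the same bound for $\bar\Phi$. In particular, $\mu$ has Gaussian tails, and integration by parts yields $\int\langle x,\nabla\bar\Phi(x)\rangle\,\mu(\mathrm dx)=d$. Hence $K\int\|x\|^2\mu(\mathrm dx)\le2d+C_\Phi=Km^2$.

A variance is at most the second moment, so
$$\frac1N\sum_i\|g_i(x)\|^2\le\frac1N\sum_i\|\nabla\Phi_i(x)\|^2\le(G+L\|x\|)^2.$$
Minkowski's inequality now gives $\sigma\le G+Lm$. $\square$

### B.4 Proof of Theorem 2.3

Let $M:=\mu\otimes\mathrm{Unif}(I)$, which lies in $\mathcal P$ by Lemma 4.2. Take $(\theta_0,j_0)\sim M$ and $\zeta_0=\theta_0$. The processes $\zeta$ and $j$ are stationary and independent, so $(\zeta_s,j_r)\sim M$ for all $r,s$. In particular, $\sigma_t=\sigma$.

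Since $(\theta_t,j_t)\sim MP_t$ and $F(r)\le r$, we have $\mathcal D(MP_t,M)\le\mathbb E\|\theta_t-\zeta_t\|$. Lemmas 4.1 and 3.1 therefore give
$$\begin{aligned}\mathcal D(M^\eta,M)&\le\mathcal D(M^\eta P_t,MP_t)+\mathcal D(MP_t,M)\\&\le e^{-\gamma t}\,\mathcal D(M^\eta,M)+\sigma e^{Lt}\min\Big\{t,\sqrt{2t\eta/N}\Big\}.\end{aligned}$$

Choose $t=1/(2L)$. As $\gamma\le L$, we have $(1-e^{-\gamma t})^{-1}\le1+1/(\gamma t)\le3L/\gamma$. Rearranging and using (4.1),
$$\mathcal W(\mu^\eta,\mu)\le\alpha\,\mathcal D(M^\eta,M)\le\frac{3\sqrt e\,\alpha\sigma}{\gamma}\min\Big\{\frac12,\sqrt{L\eta/N}\Big\}.$$
Since $\gamma=K/\alpha$ and $3\sqrt e<5$, this proves (2.3). The bound on $\sigma$ is Lemma 4.2. $\square$

## C Two details of the original statements

**The explicit value of $C_d^{(1)}$.** Jin et al. take $C_d^{(1)}$ to be a bound on the first moments of $\mu^\eta$ and $\mu$. Their Lemma 4.1 prints the value $\sqrt{C_\Phi d/K}$, whereas the Itô computation behind it gives $m=\sqrt{(C_\Phi+2d)/K}$. Example C.1 shows that this correction is necessary.

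Their final step, applied to our estimates, recovers (2.4) with exactly $C_d^{(1)}=m$. Start from $\theta_0=\zeta_0=0$ with $j_0$ uniform. By (B.2),
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\|\theta_t\|^2\le K\big(m^2-\mathbb E\|\theta_t\|^2\big),$$
so $\nu_t^\eta$ and its limit $\mu^\eta$ have second moment at most $m^2$. Apply Theorem 2.2 to the family $(\Phi_i)$ and to the single potential $\bar\Phi$, and then use Theorem 2.1:
$$\mathcal W(\mu^\eta,\mu)\le2\alpha me^{-\gamma t}+\mathbb E\|\theta_t-\zeta_t\|\le Cme^{-ct}+C_{\Phi,0,d}\,e^{8(1+L)t}\eta^{1/4}.$$
For $\eta\le1$, take $t=(c_\Phi/c)\log(1/\eta)$. For $\eta>1$, use the first inequality at $t=0$.

**Random initial values.** The original ergodicity bound has $\mathcal W(\nu_0^\eta,\mu^\eta)$ on the right and leaves the joint law of $(\theta_0,j_0)$ unspecified. Theorem 2.2 gives this form for deterministic $\theta_0$. It also gives it for any $\nu_0^\eta$ with finite first moment, under the joint law implicit in the original coupling. Namely, couple $\theta_0$ optimally with $\xi\sim\mu^\eta$, and draw $j_0$ so that $(\xi,j_0)\sim M^\eta$. Then
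$$\frac1N\sum_i\mathcal W(M_i,M_i^\eta)\le\mathbb E\|\theta_0-\xi\|=\mathcal W(\nu_0^\eta,\mu^\eta).$$
For other joint laws this form can fail, which is why Theorem 2.2 uses conditional laws.

**Example C.1.** Let $d=1$, $N=2$ and $\Phi_i(x)=Ka_ix^2/2$ with $(a_1,a_2)=(1,3)$. Take $L=3K$, $R=1$, $\eta=1/K$ and $j_0$ uniform. For $K=1$, the moments $v_i(t):=\mathbb E[\theta_t^2\mid j_t=i]$ satisfy
$$\dot v_i=2-2a_iv_i+v_{3-i}-v_i .$$
The stationary solution is $(4/5,2/5)$. Thus $\mu^\eta$ has second moment $3/5$, while $\mu$ has second moment $1/2$, and so $w:=\mathcal W(\mu^\eta,\mu)>0$.

For general $K$, the process $\sqrt K\,\theta_{t/K}$ solves the equation with $K=1$. Hence $\mathcal W(\mu^\eta,\mu)=w/\sqrt K$, which diverges as $K\downarrow0$. With the printed value $\sqrt{C_\Phi d/K}=\sqrt8$, the right side of (2.4) would stay bounded.

Finally, let $K=1$ and draw $\theta_0\sim\mu^\eta$ independently of $j_0$. Then $v_1(0)=v_2(0)=3/5$, so $\mathbb E\theta_t^2$ has derivative $-2/5$ at $t=0$. Hence $\nu_t^\eta\ne\mu^\eta$ for small $t>0$, although $\mathcal W(\nu_0^\eta,\mu^\eta)=0$.
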